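# Estimation and inference for the persistence of extremes under changing marginal distributions

Claude

*Autonomous unpublished manuscript*

**Summary** Limit theorems for the runs estimator of the extremal index, including that of Cai, Lin, Schaumburg and Wang (2026), assume a stationary series. We prove that the same estimator, computed from the $k$ largest observations without any detrending, remains asymptotically normal when the marginal distributions are unknown and change over time. The key requirement is that a variation of the exceedance probabilities be $o(\sqrt k)$. This order is sharp: beyond it, no estimator is centred and asymptotically normal at rate $\sqrt k$ throughout the model class. The upper confidence bound for the extremal index needs no variation condition. The main theorem also replaces $\phi$-mixing by strong mixing, does not require Condition $D^{(d)}(u_n)$, allows growing and data-dependent run lengths, and supplies a consistent standard error.

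**Keywords:** *Extremal index, runs estimator, nonstationarity, random threshold, minimax lower bound.*

## 1. INTRODUCTION

The extremal index $\theta$ measures the tendency of extreme observations to arrive in spells. It is often estimated from temperature records, whose marginal distributions move with the season and the climate. The available distribution theory requires stationarity, so records are commonly cut into shorter pieces.

Our starting point is Theorem 2.1 of Cai, Lin, Schaumburg and Wang (2026), henceforth CLSW. It states that the runs estimator, with a fixed run length $d$ and an order statistic as threshold, is asymptotically normal for stationary $\phi$-mixing series that satisfy a strengthened $D^{(d)}(u_n)$ condition. We determine how far this conclusion extends when each observation has its own marginal distribution.

There are three main results. Theorem 2.1 gives a studentized central limit theorem, centred at $\theta$, when the exceedance probabilities have variation $o(\sqrt k)$. This covers trends, many breaks, slow cycles and stochastic trends, and the limiting variance is that of the stationary case. Theorem 2.2 shows that no estimator tolerates more variation. Theorem 2.3 shows that, to first order, changing marginals can only bias the runs estimator upwards. We also show that the theorem of CLSW needs a restriction on large clusters, which their proof uses but their statement omits.

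Two lines of earlier work are relevant. The first concerns stationary series. Asymptotic normality of the runs estimator goes back to Hsing (1993) and Weissman and Novak (1998). The most general results we know are those of Drees and Neblung (2021) and Cissokho and Kulik (2022), which already allow a growing deterministic run length. They assume $\beta$-mixing, summable tail dependence, blocks of length $o(\sqrt k)$ and, for random thresholds, regular variation. Theorem 2.1 requires none of these four conditions, so it extends the theory for stationary data as well.

The second line concerns nonstationary extremes. Hüsler (1986), Freitas et al. (2017) and Auld and Papastathopoulos (2021) study extreme value laws and extremal indices for nonstationary sequences. Closest to our work are Bücher and Jennessen (2024), who also combine a stationary copula process with changing marginals. They assume proportional tails in the sense of Einmahl et al. (2016), with a twice continuously differentiable proportionality function. They estimate that function and prove consistency of a corrected estimator of $\theta$. We obtain a limit distribution and a matching impossibility result, without proportional tails or smoothing. Pooling heterogeneous observations above one threshold has been studied for the tail index by Einmahl and He (2023) and, locally in time, by Li and Peng (2026).

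Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2. THE NONSTATIONARY FRAMEWORK

Let $X_1,\dots,X_n$ have continuous distribution functions $F_1,\dots,F_n$, and suppose that
$$F_t(X_t)=U_t,\qquad t=1,\dots,n, \tag{2.1}$$
where $\{U_t\}$ is strictly stationary with extremal index $\theta\in(0,1]$. That is, $\mathbb P(\max_{1\le t\le m}U_t\le 1-x/m)\to e^{-\theta x}$ as $m\to\infty$, for every $x>0$. The marginals may depend on $n$. So may the law of $\{U_t\}$, unless we call it *fixed*.

For $v\in[0,1]^d$, put
$$g_d(v)=\mathbb P\big(U_1>1-v_1,\ U_i\le 1-v_i\text{ for }2\le i\le d\big).$$
When the limits exist, write $\ell_j=\lim_{x\downarrow0}x^{-1}\mathbb P(\max_{1\le i\le j}U_i>1-x)$, $\ell_0=0$, and
$$\Delta(d)=\lim_{x\downarrow 0}x^{-1}g_d(x,\dots,x)=\ell_d-\ell_{d-1}.$$
If $\Delta(d)$ exists and Conditions $D(u_n)$ and $D^{(d)}(u_n)$ hold at $u_n=1-x/n$ for all $x>0$, then the extremal index exists and equals $\Delta(d)$. This is Corollary 1.3 of Chernick et al. (1991); see also Lemma 2.1 of CLSW, where both conditions are recalled. It applies with $d=2$ to 1-dependent sequences.

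### 2.1. Asymptotic normality of the runs estimator

Set $X_t=-\infty$ for $t\notin\{1,\dots,n\}$, and define
$$I_t(u)=\mathbb 1\{X_t>u\},\qquad J_t(u,d)=\mathbb 1\Big\{X_t>u\ge\max_{t<s<t+d}X_s\Big\}.$$
Let $K(u)=\sum_tI_t(u)$ and $N(u,d)=\sum_tJ_t(u,d)$ count the exceedances and the clusters. The corresponding population quantities are
$$p_t(u)=\mathbb P(X_t>u),\qquad H(u)=\sum_tp_t(u),\qquad \Delta_n(u,d)=\frac{\mathbb E N(u,d)}{H(u)}.$$

Let $k\to\infty$ with $k/n\to0$, and let $\hat u=X_{n-k,n}$ be the $(k+1)$th largest observation. The runs estimator is
$$\hat\Delta_n(d)=N(\hat u,d)/k. \tag{2.2}$$
CLSW omit incomplete windows at the end of the sample, which changes (2.2) by at most $1/k$.

For a block length $r=r_n$ and a finitely supported sequence $y$, let
$$\|y\|^2=\frac1{kr}\sum_{s\in\mathbb Z}\Big(\sum_{t=s+1}^{s+r}y_t\Big)^2=\frac1k\sum_{s,t}\Big(1-\frac{|s-t|}r\Big)_+y_sy_t .$$
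Our standard error uses these Bartlett weights, as in Newey and West (1987):
$$\hat\sigma_n(d)=\|\hat Y(d)\|,\qquad \hat Y_t(d)=J_t(\hat u,d)-\hat\Delta_n(d)I_t(\hat u).$$

Choose $b_n\le k/2$ with $b_n/\sqrt k\to\infty$. The assumptions involve only thresholds in the interval $\mathcal T_n=\{u:|H(u)-k|\le b_n\}$. Let $u_-$ be its left endpoint, and let $u_0$ solve $H(u_0)=k$. Put
$$\bar p_n=\max_tp_t(u_-),\qquad \bar I_t=I_t(u_-),\qquad W_t=\sum_{s:|s-t|<r_n}\bar I_s .$$
With $\mathcal F_a^b=\sigma(I_t(u):a\le t\le b,\ u\in\mathcal T_n)$, the strong mixing coefficient is
$$\alpha_n(l)=\max_s\ \sup_{A\in\mathcal F_1^s,\,B\in\mathcal F_{s+l}^n}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|.$$

**Assumption 2.1.** *The integers $1\le d_n\le l_n$ and $r_n$ satisfy the following conditions.*

*M1. $l_n/r_n\to0$, $r_n\bar p_n\to0$ and $(n/r_n)\alpha_n(l_n)\to0$.*

*M2. $\sum_t\mathbb E[\bar I_tW_t]=O(k)$, and $\sum_t\mathbb E[\bar I_tW_t\mathbb 1\{W_t>\epsilon\sqrt k\}]=o(k)$ for every $\epsilon>0$.*

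The first part of M2 asks only for boundedness of a sum that Assumption A3 of CLSW requires to converge. The second part is a Lindeberg condition, and it is automatic when $r_n=o(\sqrt k)$.

For $\gamma\ge1$, we measure the movement of the marginals by
$$\mathcal V_\gamma(u)=\sum_{t=1}^{n-1}\big|p_{t+1}(u)^{1/\gamma}-p_t(u)^{1/\gamma}\big|^\gamma .$$
Thus $\mathcal V_1$ is the total variation of the exceedance probabilities, and $\mathcal V_\gamma\le\mathcal V_1$.

**Assumption 2.2.** *For $d=d_n$, there are constants $\rho>0$ and $\gamma\ge1$ and numbers $L_n\ge1$ with the following properties.*

*V1. For some weights $w_i\in[-1,1]$, which may depend on $n$, and all $v\in[0,1]^d$,*
$$\Big|g_d(v)-\sum_{i=1}^dw_iv_i\Big|\le L_n\Big(\sum_{i=1}^dv_i^{1+\rho}+\sum_{i=1}^{d-1}\big|v_{i+1}^{1/\gamma}-v_i^{1/\gamma}\big|^\gamma\Big).$$

*V2. $\sqrt k\,(\Delta(d_n)-\theta)\to0$ and*
$$L_nd_n\sup_{u\in\mathcal T_n}\Big(1+\sum_tp_t(u)^{1+\rho}+\mathcal V_\gamma(u)\Big)=o(\sqrt k).$$

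For fixed $d$ and $\gamma=1$, V1 with constant $L_n$ follows from Assumption A4 of CLSW. Indeed, A4 gives $g_d(x,\dots,x)=\Delta(d)x+O(x^{1+\rho})$, and $g_d$ is 1-Lipschitz in each coordinate. Smoother tail dependence permits larger $\gamma$; see Section 3. For identical marginals and fixed $d$, the display in V2 reduces to the restriction $k=o(n^{2\rho/(2\rho+1)})$ of CLSW.

Finally, define
$$\theta_n=\Delta_n(u_0,d_n),\qquad Y_t=J_t(u_0,d_n)-\theta_nI_t(u_0),\qquad \sigma_n^2=\mathbb E\|Y\|^2 .$$
We say that $T_n$ is $\mathrm{AN}(0,s_n^2)$ if $s_n$ is bounded and $\mathbb Ee^{i\lambda T_n}-e^{-\lambda^2s_n^2/2}\to0$ for every $\lambda\in\mathbb R$.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) For any array with continuous marginals, whether or not it has the form (2.1),*
$$\sqrt k\big(\hat\Delta_n(d_n)-\Delta_n(\hat u,d_n)\big)\ \text{ is }\ \mathrm{AN}(0,\sigma_n^2),\qquad \hat\sigma_n^2(d_n)-\sigma_n^2\xrightarrow{p}0 .$$

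*(b) In model (2.1), let Assumption 2.2 hold for $d_n$ and for a sequence $d_n'$ with $d_n\le d_n'\le l_n$, where $d_n'=d_n$ is allowed. Let $\hat d$ be any random run length with $\mathbb P(d_n\le\hat d\le d_n')\to1$. Then $\sqrt k(\hat\Delta_n(\hat d)-\theta)$ is $\mathrm{AN}(0,\sigma_n^2)$ and $\hat\sigma_n^2(\hat d)-\sigma_n^2\xrightarrow{p}0$. In particular, if $\liminf\sigma_n>0$, then*
$$\frac{\sqrt k\,\big(\hat\Delta_n(\hat d)-\theta\big)}{\hat\sigma_n(\hat d)}\xrightarrow{d}\mathcal N(0,1). \tag{2.3}$$
*In this part, Assumption 2.2 may be replaced by its consequence*
$$\sup_{u\in\mathcal T_n}|\Delta_n(u,d)-\theta|=o(k^{-1/2}),\qquad d\in\{d_n,d_n'\}. \tag{2.4}$$

Under the usual summability condition, the marginals have no effect on the limiting variance.

**Proposition 2.1.** *Let $\{U_t\}$ be fixed, and suppose that all the limits $\ell_j$ and $\chi_h=\lim_{x\downarrow0}\mathbb P(U_h>1-x\mid U_0>1-x)$ exist. Assume M1 and*
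$$\lim_{m\to\infty}\limsup_{n\to\infty}\frac1k\sum_{m<|s-t|<r_n}\mathbb E[\bar I_s\bar I_t]=0. \tag{2.5}$$
*Then M2 holds. If Assumption 2.2 also holds, then $c=\sum_{h\in\mathbb Z}\chi_h$ is finite and*
$$\sigma_n^2\to\theta(\theta c-1).$$
*Under M1, condition (2.5) holds whatever the marginals if, for a constant $C$ and a summable sequence $(\bar\chi_h)$,*
$$\mathbb P(U_0>1-x,\ U_h>1-x)\le\bar\chi_hx+Cx^2,\qquad h\ge1,\ x\in[0,1]. \tag{2.6}$$

The limit $\theta(\theta c-1)$ is the variance obtained by Drees and Neblung (2021) for stationary series.

### 2.2. The stationary case and the selection of the run length

The tightness argument for Proposition 5.1 of CLSW uses two conditions that are absent from the statement of their Theorem 2.1. It applies the mixing bound jointly at all levels $1-kx/n$ with $x\in[1/2,3/2]$, and it takes $r_n^{1+\epsilon}=o(\sqrt k)$. With these conditions made explicit, their theorem is a special case of ours.

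**Corollary 2.1.** *Assume the hypotheses of Theorem 2.1 of CLSW, with $\theta=\Delta(d)$. Suppose that their mixing condition holds jointly at these levels and that $r_n=o(\sqrt k)$. Then Assumptions 2.1 and 2.2 hold with $d_n=d$. Moreover, in their notation,*
$$\sigma_n^2\to\sigma^2=\theta(1-2\lambda_1)+\theta^2(2\Lambda_1(1,1)-1).$$

Some restriction on large clusters is unavoidable.

**Proposition 2.2.** *There is a stationary sequence that satisfies all the stated hypotheses of Theorem 2.1 of CLSW, with $d=2$, $\theta=1/2$, $\sigma^2=1/8$ and $k=\lfloor\log n\rfloor$, for which*
$$\mathbb P\big(\sqrt k(\hat\Delta_n(2)-\theta)\le2\big)\to1.$$
*Hence the limit is not $\mathcal N(0,\sigma^2)$. The same sequence shows that the second part of M2 cannot be deleted from Theorem 2.1 above.*

CLSW estimate $d_L=\min\{d:\Delta(d)=\theta\}$, given a fixed bound $d_U\ge d_L$, by
$$\hat d_L=\min\Big\{d\ge1:\max_{d\le s\le d_U}\big(\hat\Delta_n(s)-\hat\Delta_n(s+1)\big)<k^{-1/2}\Big\}.$$
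Their complete procedure remains valid when the marginals change.

**Corollary 2.2.** *Let $\{U_t\}$ be fixed, and let Assumption 2.1 hold with $d_n=d_U+1$. Suppose that V1 holds for all $d\le d_U+1$, with common $\rho$, $\gamma$ and $L_n$, and that V2 holds for $d_L$ and $d_U+1$. Then $\mathbb P(\hat d_L=d_L)\to1$, and Theorem 2.1(b) applies to $\hat d_L$.*

### 2.3. Sharpness of the variation condition

Fix $\gamma\ge1$, and let $k=o(n^{2/3})$ and $b_n=k/2$. For $0<\omega\le k$, let $\mathcal M_n(\omega)$ be the class of models (2.1) such that:

- $\{U_t\}$ is 1-dependent;
- V1 holds with $d=2$, $\rho=1$, the given $\gamma$, and $L_n=L$;
- $\bar p_n\le3k/n$ and $\sup_{u\in\mathcal T_n}\mathcal V_\gamma(u)\le\omega$.

Here $L$ is a sufficiently large constant that depends only on $\gamma$. A lower bound for this small class applies to every class that contains it.

**Theorem 2.2.** *Let $0<\omega_n\le k$.*

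*(a) Along every sequence of models in $\mathcal M_n(\omega_n)$, we have $\hat\Delta_n(2)-\theta=O_{\mathbb P}(k^{-1/2}+\omega_n/k)$.*

*(b) Put $\delta_n=4^{-\gamma}\omega_n/(96k)$. For all large $n$ and every estimator $\tilde\theta_n$ based on $X_1,\dots,X_n$, some model in $\mathcal M_n(\omega_n)$ has*
$$\mathbb P(\tilde\theta_n-\theta\ge\delta_n)\ge\tfrac12\qquad\text{or}\qquad\mathbb P(\tilde\theta_n-\theta\le-\delta_n)\ge\tfrac12 .$$

*(c) An estimator for which $\sqrt k(\tilde\theta_n-\theta)$ is $\mathrm{AN}(0,s_n^2)$ along every sequence of models in $\mathcal M_n(\omega_n)$, with $s_n$ depending on the models, exists if and only if $\omega_n=o(\sqrt k)$. In that case the runs estimator is one.*

Beyond this boundary, one side of the confidence interval is still valid. Let
$$\ell(v_1,\dots,v_j)=\lim_{x\downarrow0}x^{-1}\mathbb P(U_i>1-xv_i\text{ for some }1\le i\le j)$$
be the stable tail dependence function, and put $g_d^0(v)=\ell(v_1,\dots,v_d)-\ell(v_2,\dots,v_d)$.

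**Theorem 2.3.** *Let $\{U_t\}$ and $d$ be fixed. Suppose that $\ell$ exists in every dimension and that*
$$|g_d(v)-g_d^0(v)|\le L\sum_iv_i^{1+\rho},\qquad v\in[0,1]^d. \tag{2.7}$$
*Then, for arbitrary continuous marginals and every $u$,*
$$\mathbb EN(u,d)\ge\theta H(u)-Ld\sum_tp_t(u)^{1+\rho}. \tag{2.8}$$
*If, in addition, Assumption 2.1 holds with $d_n=d$, $\sum_tp_t(u_-)^{1+\rho}=o(\sqrt k)$ and $\liminf\sigma_n>0$, then*
$$\liminf_{n\to\infty}\mathbb P\big(\theta\le\hat\Delta_n(d)+z\,\hat\sigma_n(d)/\sqrt k\big)\ge\Phi(z),\qquad z\in\mathbb R,$$
*where $\Phi$ is the standard normal distribution function.*

This theorem assumes neither a bound on $\mathcal V_\gamma$ nor that $\Delta(d)=\theta$.

## 3. EXAMPLES

**Dependence structures.** Suppose that (2.7) holds and that $g_d^0(v)=\sum_iw_iv_i+O(|v-\mathbf 1|^\gamma)$ near $\mathbf 1=(1,\dots,1)$, with $|w_i|\le1$. Then V1 holds. To see this, use the homogeneity of $g_d^0$ to reduce to $\max_iv_i=1$, where
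$$\max_i(1-v_i)\le\gamma\sum_i\big|v_{i+1}^{1/\gamma}-v_i^{1/\gamma}\big|.$$
Thus $\gamma=2$ is available when $\ell$ is twice continuously differentiable near $\mathbf 1$. For the max-autoregressive process with coefficient $\varrho<1$, the function $g_2^0(v)=(v_1-\varrho v_2)_+$ is linear near $\mathbf 1$, so every $\gamma$ is available.

For any max-stable sequence, (2.6) holds if $\sum_h\chi_h<\infty$, and
$$g_d(x,\dots,x)=(1-x)^{\ell_{d-1}}-(1-x)^{\ell_d}.$$
This gives V1 with $\gamma=\rho=1$ and $L_n=d_n$. If $\Delta(d)-\theta$ decays geometrically, one can take $d_n$ of order $\log k$, even when $D^{(d)}(u_n)$ fails for every $d$.

**Marginal distributions.** Now let $\{U_t\}$ be fixed and geometrically strongly mixing, with all the limits $\ell_j$ and $\chi_h$ existing. Assume (2.6), and V1 for a fixed $d$ with $\Delta(d)=\theta$. Take $l_n$ to be a large multiple of $\log n$ and $r_n=\lceil\log^2n\rceil$. Theorem 2.1 and Proposition 2.1 give $\sqrt k(\hat\Delta_n(d)-\theta)\xrightarrow{d}\mathcal N(0,\theta(\theta c-1))$ whenever
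$$\bar p_n\log^2n\to0,\qquad \sqrt k\,\bar p_n^{\,\rho}\to0,\qquad \sup_{u\in\mathcal T_n}\mathcal V_\gamma(u)=o(\sqrt k). \tag{3.1}$$
If the marginals are random and independent of $\{U_t\}$, it suffices that (3.1) hold in probability. This follows by conditioning on the marginals and passing to almost surely convergent subsequences.

*Trends and breaks.* If $t\mapsto p_t(u)$ consists of $m_n$ monotone pieces, then $\mathcal V_1\le2m_n\bar p_n$. A monotone trend therefore always meets the variation condition. When $\bar p_n=O(k/n)$, as many as $o(n/\sqrt k)$ pieces are allowed, with the same range of $k$ as in CLSW.

*Nonproportional tails.* Gaussian marginals with unit variance and a bounded, strictly increasing mean $\mu(t/n)$ do not have proportional tails. They satisfy $\bar p_n=(k/n)n^{o(1)}$, so (3.1) holds for $k\asymp n^a$ with $0<a<2\rho/(2\rho+1)$.

*Cycles.* If $|\log(p_{t+1}/p_t)|=O(1/P_n)$ uniformly, as for a smooth cycle of period $P_n$ in $\log p_t$, then $\mathcal V_\gamma=O(kP_n^{-\gamma})$. The variation condition holds once $P_n/k^{1/(2\gamma)}\to\infty$.

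*Stochastic trends.* Let $X_t=\mu_t+\log(U_t/(1-U_t))$ with $\mu_t=n^{-1/2}\sum_{s=1}^te_s$. The $e_s$ are i.i.d., centred, of finite variance and independent of $\{U_t\}$. Conditionally on the trend, $|\log(p_t/p_s)|\le|\mu_t-\mu_s|$. Hence $\bar p_n=O_{\mathbb P}(k/n)$ and $\mathcal V_1=O_{\mathbb P}(k/\sqrt n)=o_{\mathbb P}(\sqrt k)$. The limit law holds for the full range $k=o(n^{2\rho/(2\rho+1)})$, although the series contains a random walk.

## 4. CONCLUSION

The unmodified runs estimator tolerates the largest order of marginal variation that any estimator can, and it comes with a consistent standard error. The optimality statement concerns the variation condition at a fixed run length. We do not claim that the mixing condition is optimal.

A seasonal cycle of fixed period typically has variation of order $k$, so it falls outside (2.3). In that case Theorem 2.1(a) gives inference for the cluster rate at the chosen threshold, and Theorem 2.3 gives an upper confidence bound for $\theta$. All the results require exceedances to be rare at every date.

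## APPENDIX A: MAIN PROOFS

Three lemmas prepare the proof of Theorem 2.1. They hold under Assumption 2.1 and use no stationarity. Lemma A.2 is Bernstein's blocking argument, averaged over the position of the blocks. Lemma A.3 handles the random threshold by monotonicity, in the spirit of Ghosh (1971).

Write $r=r_n$ and $l=l_n$. For a set $A$ of integers, let $y(A)=\sum_{t\in A}y_t$ and $\bar K(A)=\sum_{t\in A}\bar I_t$. If $A$ is an interval of length at most $r$ and $t\in A$, then $\bar K(A)\le W_t$. Hence, uniformly over families of disjoint intervals of this kind, M1 and M2 give
$$\sum_A\mathbb E\bar K(A)^2=O(k),\qquad \sum_A\mathbb E\big[\bar K(A)^2\mathbb 1\{\bar K(A)>\epsilon\sqrt k\}\big]=o(k),\qquad \sum_A\big(\mathbb E\bar K(A)\big)^2=o(k). \tag{A.1}$$
Every interval of length $r$ is covered by two of the blocks $A_j=(jr,(j+1)r]$. The second relation in (A.1) and Markov's inequality therefore yield
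$$\max_s\bar K((s,s+r])=o_{\mathbb P}(\sqrt k). \tag{A.2}$$

We use the inequality of Volkonskii and Rozanov (1959). If $\zeta_j$ is $\mathcal F_{s_j}^{t_j}$-measurable, $|\zeta_j|\le1$ and $s_{j+1}-t_j\ge l$, then
$$\Big|\mathbb E\prod_{j=1}^m\zeta_j-\prod_{j=1}^m\mathbb E\zeta_j\Big|\le16(m-1)\alpha_n(l). \tag{A.3}$$
Note that M1 implies $r=o(n)$. For a sum of $O(n/r)$ variables separated in this way, replacing them by independent copies changes the characteristic function by $o(1)$.

**Lemma A.1.** *Let $\xi_j\ge0$ be $\mathcal F_{jr+1}^{(j+3)r}$-measurable, with only $O(n/r)$ of them not identically zero. Suppose that $\sum_j\mathbb E\xi_j=O(1)$ and $\sum_j\mathbb E[\xi_j\mathbb 1\{\xi_j>\epsilon\}]\to0$ for every $\epsilon>0$. Then $\sum_j(\xi_j-\mathbb E\xi_j)\xrightarrow{p}0$.*

PROOF. Split the sum according to $j$ modulo 4. By (A.3), it suffices to treat independent copies within each class. Truncating at $\epsilon$ bounds the mean absolute value of their centred sum by
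$$\Big(\epsilon\sum_j\mathbb E\xi_j\Big)^{1/2}+2\sum_j\mathbb E[\xi_j\mathbb 1\{\xi_j>\epsilon\}].$$
Let $n\to\infty$ and then $\epsilon\downarrow0$. □

**Lemma A.2.** *Let $y_t$ be $\mathcal F_t^{t+l-1}$-measurable with $|y_t|\le\bar I_t$. Then $S_n=k^{-1/2}\sum_t(y_t-\mathbb Ey_t)$ is $\mathrm{AN}(0,\mathbb E\|y\|^2)$, and $\|y\|^2-\mathbb E\|y\|^2\xrightarrow{p}0$.*

PROOF. For an offset $a\in\{0,\dots,r-1\}$, split the block $A_j+a$ into its last $2l$ indices $A'_{a,j}$ and the remainder $A''_{a,j}$. Define
$$s^2(a)=\frac1k\sum_j\mathbb E\,y(A_j+a)^2,\qquad e(a)=\frac1k\sum_j\mathbb E\bar K(A'_{a,j})^2 .$$
By (A.1), $s^2(a)$ is bounded uniformly in $a$ and $n$. Its average over $a$ equals $\mathbb E\|y\|^2$. Each pair of indices lies in at most $2l$ intervals of length $2l$, so
$$\frac1r\sum_ae(a)\le\frac{2l}{kr}\sum_t\mathbb E[\bar I_tW_t]=O(l/r).$$
Call $a$ *good* if $e(a)\le\sqrt{l/r}$. The proportion of good offsets tends to one.

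Take any sequence of good offsets $a=a_n$. For large $n$, (A.3) applies to each of the families $\{y(A'_{a,j})\}_j$ and $\{y(A''_{a,j})\}_j$. Independent copies of the first family have total variance at most $ke(a)=o(k)$, so this family contributes $o_{\mathbb P}(1)$ to $S_n$.

After centring and division by $\sqrt k$, independent copies of the second family satisfy Lindeberg's condition. This follows from (A.1) and $\mathbb E\bar K(A_j+a)\le r\bar p_n\to0$. Their total variance is $s^2(a)+o(1)$, by Minkowski's inequality and the third relation in (A.1). Hence
$$\mathbb Ee^{i\lambda S_n}-e^{-\lambda^2s^2(a)/2}\to0 .$$
The sequence $a_n$ was arbitrary, so this holds uniformly over good offsets. Since $S_n$ does not depend on $a$, taking $\lambda=1$ shows that the oscillation of $s^2(a)$ over good offsets tends to zero. Averaging over all offsets gives $s^2(a_n)=\mathbb E\|y\|^2+o(1)$, which proves the first claim.

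For the second claim, write $\|y\|^2=\sum_j\xi_j$, where
$$\xi_j=\frac1{kr}\sum_{s=jr}^{(j+1)r-1}y((s,s+r])^2\le\frac4k\max\{\bar K(A_j),\bar K(A_{j+1})\}^2 .$$
Lemma A.1 applies by (A.1). □

In the next lemma the run length is $d_n$, and we omit it from the notation. Let $R(u)=K(u)-N(u)$. Its summands $\mathbb 1\{X_t>u,\ \max_{t<s<t+d_n}X_s>u\}$ are nonincreasing in $u$. One additional exceedance either starts a cluster, joins a cluster or merges two clusters. Consequently,
$$|N(u)-N(u')|\le|K(u)-K(u')|,\qquad |R(u)-R(u')|\le2|K(u)-K(u')|. \tag{A.4}$$

**Lemma A.3.** *For $G\in\{K,R,N\}$ and every $M\in\mathbb N$,*
$$\sup_{u:|H(u)-k|\le M\sqrt k}\big|G(u)-\mathbb EG(u)-G(u_0)+\mathbb EG(u_0)\big|=o_{\mathbb P}(\sqrt k). \tag{A.5}$$
*Moreover,*
$$H(\hat u)-k=-(K(u_0)-k)+o_{\mathbb P}(\sqrt k)=O_{\mathbb P}(\sqrt k). \tag{A.6}$$

PROOF. Choose $u_z$ with $H(u_z)=k+z\sqrt k$. Then $u_z$ decreases in $z$, and $u_z\in\mathcal T_n$ for bounded $z$ and large $n$.

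Let $G\in\{K,R\}$ have summands $G_t$, and fix $z$. The increments $G_t(u_z)-G_t(u_0)$ have a common, nonrandom sign. The variables
$$\xi_j=k^{-1/2}\sum_{t\in A_j}|G_t(u_z)-G_t(u_0)|\le k^{-1/2}\bar K(A_j)$$
satisfy $\sum_j\mathbb E\xi_j\le2|z|$ by (A.4). The other condition of Lemma A.1 follows from (A.1), because $\xi_j\le\xi_j^2/\epsilon$ when $\xi_j>\epsilon$. So the expression in (A.5) is $o_{\mathbb P}(\sqrt k)$ at $u=u_z$.

Apply this on a finite grid of mesh $\delta$ spanning $[-M-1,M+1]$. Both $G$ and $\mathbb EG$ are monotone, and $\mathbb EG$ changes by at most $2\delta\sqrt k$ between neighbouring grid points. The supremum in (A.5) is therefore at most $2\delta\sqrt k+o_{\mathbb P}(\sqrt k)$. This proves (A.5) for $K$ and $R$, and hence for $N$.

By Lemma A.2, $\zeta=(K(u_0)-k)/\sqrt k$ is $O_{\mathbb P}(1)$. By (A.5),
$$K(u_z)=k+\sqrt k\,(\zeta+z+o_{\mathbb P}(1))$$
uniformly over bounded $z$. Also $\hat u\le u$ if and only if $K(u)\le k$, whether or not there are ties. Thus, for every $\epsilon>0$, we have $u_{-\zeta+\epsilon}<\hat u\le u_{-\zeta-\epsilon}$ with probability tending to one. Applying $H$ gives (A.6). □

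PROOF. (**Proof of Theorem 2.1**)

*Proof of (a).* Taking expectations in (A.4) gives $|H(u)\Delta_n(u)-k\theta_n|\le|H(u)-k|$. As $0\le\Delta_n\le1$, (A.6) implies $\Delta_n(\hat u)-\theta_n=O_{\mathbb P}(k^{-1/2})$. By Lemma A.3,
$$\begin{aligned}
k\big(\hat\Delta_n-\Delta_n(\hat u)\big)&=\big[N(\hat u)-H(\hat u)\Delta_n(\hat u)\big]+(H(\hat u)-k)\Delta_n(\hat u)\\
&=N(u_0)-\theta_nK(u_0)+o_{\mathbb P}(\sqrt k).
\end{aligned} \tag{A.7}$$
The leading term is $\sum_tY_t$, which has mean zero. Lemma A.2 gives the asymptotic normality, and also $\|Y\|^2-\sigma_n^2\xrightarrow{p}0$.

By the monotonicity of the summands of $K$ and $R$, together with (A.4)–(A.7),
$$\sum_t|\hat Y_t-Y_t|\le|R(\hat u)-R(u_0)|+|K(\hat u)-K(u_0)|+|\hat\Delta_n-\theta_n|K(u_0)=O_{\mathbb P}(\sqrt k).$$
Every finitely supported sequence $y$ satisfies
$$\|y\|^2\le k^{-1}\max_s|y((s,s+r])|\sum_t|y_t| . \tag{A.8}$$
On the event $\hat u\in\mathcal T_n$, whose probability tends to one, we have $|\hat Y_t-Y_t|\le2\bar I_t$. So (A.2) and (A.8) give $\|\hat Y-Y\|\xrightarrow{p}0$. The triangle inequality for $\|\cdot\|$ completes the proof of (a).

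*Proof of (b).* We first bound the bias. Since $p_t(u)=0$ for $t>n$,
$$\mathbb EN(u,d)=\sum_{t=1}^ng_d\big(p_t(u),\dots,p_{t+d-1}(u)\big). \tag{A.9}$$
Letting equal arguments tend to zero in V1 shows that $\sum_iw_i=\Delta(d)$. For $u\in\mathcal T_n$, the sum $\sum_{t=1}^n\sum_iw_ip_{t+i-1}(u)$ therefore differs from $\Delta(d)H(u)$ by at most $d^2\bar p_n$. This is at most $d$ when $d\le l$ and $n$ is large. The errors in V1 add up to at most $L_nd\,(\sum_tp_t(u)^{1+\rho}+\mathcal V_\gamma(u)+1)$. As $H(u)\ge k/2$,
$$|\Delta_n(u,d)-\Delta(d)|\le\frac{4L_nd}k\Big(1+\sum_tp_t(u)^{1+\rho}+\mathcal V_\gamma(u)\Big). \tag{A.10}$$
Thus Assumption 2.2 implies (2.4), and part (a) gives the result for $\hat d=d_n$.

The variable $N(u_0,d_n)-N(u_0,d_n')$ is nonnegative and has mean $o(\sqrt k)$ by (2.4). It is therefore $o_{\mathbb P}(\sqrt k)$. Applying (A.7) and (2.4) to both run lengths yields
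$$D_n:=k\big(\hat\Delta_n(d_n)-\hat\Delta_n(d_n')\big)=o_{\mathbb P}(\sqrt k). \tag{A.11}$$
Each $J_t(\hat u,d)$ is nonincreasing in $d$. So, simultaneously for all $d\in[d_n,d_n']$,
$$k|\hat\Delta_n(d)-\hat\Delta_n(d_n)|\le D_n,\qquad \sum_t|\hat Y_t(d)-\hat Y_t(d_n)|\le2D_n .$$
By (A.8), $|\hat\sigma_n(d)-\hat\sigma_n(d_n)|\le2D_n/\sqrt k$. The claims for $\hat d$ follow. □

We next record two inequalities for a fixed sequence $\{U_t\}$ for which all $\ell_j$ exist. A union bound over blocks of length $j$ in the definition of $\theta$ gives $1-e^{-\theta x}\le x\ell_j/j$. Letting $x\downarrow0$ gives the first inequality in
$$\theta\le\ell_j/j,\qquad \theta\le\Delta(j),\qquad j\ge1. \tag{A.12}$$
The second follows because $\Delta$ is nonincreasing and its Cesàro means are $\ell_j/j$.

PROOF. (**Proof of Proposition 2.1**) Apply (2.6) with $x=\max\{p_s(u_-),p_t(u_-)\}$. This bounds the normalized sum in (2.5) by $6\sum_{h>m}\bar\chi_h+6Cr\bar p_n$, which proves the last claim.

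Let $W_t^{(m)}=\sum_{s:m<|s-t|<r}\bar I_s$. Then $W_t\le2m+1+W_t^{(m)}$, and $W_t\le2W_t^{(m)}$ whenever $W_t>4m+2$. Hence (2.5) implies M2.

For the variance, evaluate all indicators at $u_0$ and write $J_t=J_t(u_0,d_n)$. The mean value theorem and Hölder's inequality give
$$\mathcal V_1(u_0)\le\gamma(2k)^{1-1/\gamma}\mathcal V_\gamma(u_0)^{1/\gamma}=o(k).$$
For fixed $h\ge1$, we may therefore replace $p_{t+1},\dots,p_{t+h}$ by $p_t$ in the following sums, at a total cost of $o(k)$. As $\bar p_n\to0$,
$$\frac1k\sum_t\mathbb E[I_tI_{t+h}]\to\chi_h,\qquad \frac1k\mathbb EN(u_0,h+1)\to\Delta(h+1).$$
If $J_tI_{t+h}=1$, then $d_n\le h$ and $J_t(u_0,h+1)=0$. Since $\theta_n\to\theta\le\Delta(h+1)$,
$$\sum_t\mathbb E[J_tI_{t+h}]\le\big(k\theta_n-\mathbb EN(u_0,h+1)\big)_+=o(k). \tag{A.13}$$

Let $\langle\cdot,\cdot\rangle$ be the bilinear form associated with $\|\cdot\|$. By (2.5), the expectations below can be computed by keeping lags up to $m$, letting $n\to\infty$, and then letting $m\to\infty$. This gives $\mathbb E\langle I,I\rangle\to c<\infty$ and, by (A.13), $\mathbb E\langle J,J\rangle\to\theta$.

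In $\mathbb E\langle I,J\rangle$, the products $I_sJ_t$ with $t<s$ are negligible by (A.13). For the others, if $m+d_n\le r$, then
$$\Big|I_s\sum_{h=0}^mJ_{s+h}-I_s\Big|\le\sum_{0\le h<h'\le m}J_{s+h}I_{s+h'}+I_s\sum_{m<h<r}I_{s+h}.$$
The first term covers the case of several cluster ends in $[s,s+m]$. If $I_s=1$ and there is no such end, the last exceedance in $[s,s+m]$ is followed by another within $d_n-1$ steps, and the second term is at least one. Thus $\mathbb E\langle I,J\rangle\to1$ by (A.13) and (2.5). Altogether, $\sigma_n^2\to\theta-2\theta+\theta^2c$. □

PROOF. (**Proof of Corollary 2.1**) The labels A1–A4 refer to Assumption 2.1 of CLSW. Take $b_n=k/2$, and replace $l_n$ by $\max(l_n,d)$. Strong mixing coefficients are bounded by $\phi$-mixing coefficients, so M1 holds. Condition A3 at $x=y=3/2$ and $r_n=o(\sqrt k)$ give M2. Conditions V1 and V2 were checked after Assumption 2.2.

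Let $I_t^*$ and $J_t^*$ be the indicators at level $1-k/n$ for the two-sided sequence $\{U_t\}$, and let $Y_t^*=J_t^*-\theta I_t^*$. By A3, $r=o(n)$ and $\theta_n\to\theta$,
$$\sigma_n^2=\frac nk\sum_{|h|\le r}\Big(1-\frac{|h|}r\Big)\mathbb E[Y_0^*Y_h^*]+o(1).$$
The lags $|h|>l$ contribute $O(rk/n+r\phi_n(l))$, with or without the weights. This is $o(1)$ because $r\phi_n(l)=o(r^2/n)$. At the remaining lags the weights tend to one uniformly, so they can be dropped.

Now $(n/k)\mathbb E[Y_0^{*2}]\to\theta-\theta^2$. For $h\ge1$,
$$Y_0^*Y_h^*=J_0^*Y_h^*-\theta I_0^*J_h^*+\theta^2I_0^*I_h^* .$$
Take expectations, sum over $1\le h\le r$ and multiply by $n/k$. By A2 and A3, the three terms converge to $0$, $-\theta\lambda_1$ and $\theta^2\Lambda_1(1,1)$. □

PROOF. (**Proof of Corollary 2.2**) Relation (A.11), with run lengths $d_L$ and $d_U+1$, gives $\mathbb P(\hat d_L\le d_L)\to1$. If $d_L>1$, then Theorem 2.1(a) and (A.10) give
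$$\hat\Delta_n(d_L-1)-\hat\Delta_n(d_L)\xrightarrow{p}\Delta(d_L-1)-\theta>0.$$
Hence $\mathbb P(\hat d_L<d_L)\to0$. □

PROOF. (**Proof of Theorem 2.2**)

*Proof of (a).* Take $l_n=2$ and $r_n\to\infty$ with $r_n=o(\sqrt k)$. Then $r_nk/n\to0$, $\alpha_n(2)=0$, and $\mathbb E[\bar I_tW_t]\le p_t(u_-)(3+2r_n\bar p_n)$. So Assumption 2.1 holds. Also $\Delta(2)=\theta$, and $\sum_tp_t(u)^2=O(k^2/n)=o(\sqrt k)$ on $\mathcal T_n$. The claim follows from Theorem 2.1(a) and (A.10).

*Proof of (b).* We use Le Cam's device of comparing one model with a mixture of others. Define $\epsilon\in(0,1/4]$ by $(4\epsilon)^\gamma=2\omega_n/(3k)$, and put $q=\epsilon^{\gamma-1}/2$. Let the $Z_t$ be i.i.d. unit Fréchet. Independently, let the $B_t$ be i.i.d., equal to $e^{-\epsilon}$ with probability $q$ and to $e^{-1}$ otherwise. Set
$$X_t=a_t\max(Z_t,B_tZ_{t-1}),\qquad a_t\in\{1,e^{2\epsilon}\}.$$
Write $P_a$ for the law of the sample when $a=(a_1,\dots,a_n)$ is deterministic. All these models have the same copula process, whose extremal index we call $\theta^{(0)}$. Write $P_*$ for the law when the $a_t$ are i.i.d., uniform on the two values and independent of everything else. This model is stationary, with extremal index $\theta^{(1)}$. All the models are 1-dependent, and
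$$P_*=2^{-n}\sum_aP_a . \tag{A.14}$$

We verify V1 for both copula processes at once, treating $a_t\equiv1$ and the i.i.d. case together. Put $\xi=a_1$, $\eta=a_2B_2$ and $\mu=\mathbb E[\xi+\eta]\in[1,4]$. Then
$$\mathbb P(X_1\le1/x,\ X_2\le1/y)=\mathbb E\exp\{-a_1B_1x-\max(\xi x,\eta y)-a_2y\}.$$
In particular, $v=\mathbb P(X_1>1/x)$ satisfies $x=v/\mu+O(v^2)$ for $v\le1/2$. Expanding the exponential gives, uniformly in $\epsilon$,
$$g_2(v_1,v_2)=v_1-\mu^{-1}\mathbb E\min(\xi v_1,\eta v_2)+O(v_1^2+v_2^2). \tag{A.15}$$
This bound is trivial when $\max(v_1,v_2)>1/2$, so it holds on $[0,1]^2$.

Let $h=|\log(v_1/v_2)|$; zero arguments follow by continuity. The minimum in (A.15) equals the linear form $\xi v_1\mathbb 1\{\xi<\eta\}+\eta v_2\mathbb 1\{\eta<\xi\}$ unless $|\log(\xi/\eta)|\le h$. The two always differ by at most $4|v_1-v_2|$. Moreover, $|\log(\xi/\eta)|$ is always at least $\epsilon$, and it is at least $1/2$ outside an event of probability $q$. The expected difference is therefore at most
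$$4\max(v_1,v_2)(1-e^{-h})\min(1,2h)^{\gamma-1}\le C_\gamma\max(v_1,v_2)(1-e^{-h/\gamma})^\gamma=C_\gamma\big|v_1^{1/\gamma}-v_2^{1/\gamma}\big|^\gamma .$$
This proves V1 with $w_1=1-\mathbb E[\xi\mathbb 1\{\xi<\eta\}]/\mu$, $w_2=-\mathbb E[\eta\mathbb 1\{\eta<\xi\}]/\mu$, and a constant that depends only on $\gamma$.

Under $P_*$ the marginals are identical. Under $P_a$ we have $p_t(u)=\psi(a_t/u)$, where $\psi(x)=1-\mathbb Ee^{-(1+B_1)x}$ is concave and vanishes at zero. Any two exceedance probabilities thus have ratio at most $e^{2\epsilon}<2$. It follows that $\bar p_n\le3k/n$ and, on $\mathcal T_n$,
$$\mathcal V_\gamma(u)\le\tfrac32k\,(e^{2\epsilon/\gamma}-1)^\gamma\le\tfrac32k(4\epsilon)^\gamma=\omega_n .$$
So all the models belong to $\mathcal M_n(\omega_n)$.

By (A.15), the extremal index of either copula process is
$$\Delta(2)=1-\frac{\mathbb EB_1}{1+\mathbb EB_1}+\frac{\mathbb E(\eta-\xi)_+}\mu .$$
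The last term vanishes when $a_t\equiv1$, and equals $q(e^\epsilon-1)/(4\mu)$ under $P_*$. Hence $\theta^{(1)}-\theta^{(0)}\ge\epsilon^\gamma/32=2\delta_n$.

Let $E=\{\tilde\theta_n\ge(\theta^{(0)}+\theta^{(1)})/2\}$. If $P_*(E)\le1/2$, the second alternative in (b) holds under $P_*$. Otherwise (A.14) gives an $a$ with $P_a(E)>1/2$, and the first alternative holds under $P_a$.

*Proof of (c).* Sufficiency follows from the proof of (a) and Theorem 2.1(b). Conversely, suppose that $\sqrt k\delta_n\ge\delta>0$ along a subsequence, and take the models given by (b). If the estimator had the stated property, then along a further subsequence $s_n\to s$ and the same alternative in (b) always occurs. The law $\mathcal N(0,s^2)$ would give mass at least $1/2$ to $[\delta,\infty)$ or to $(-\infty,-\delta]$, which is impossible. □

PROOF. (**Proof of Theorem 2.3**) Regard $\ell$ as a function of finitely supported nonnegative sequences. It is monotone and, by stationarity, shift invariant. It is also convex and homogeneous of degree one (Beirlant et al., 2004, Section 8.2), hence subadditive.

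Fix $u$ and write $p=(p_1(u),\dots,p_n(u))$. We have $g_d^0(v)=\lim_{x\downarrow0}g_d(xv)/x$, and requiring further nonexceedances can only reduce a probability. Therefore
$$g_d^0(p_t,\dots,p_{t+d-1})\ge\ell(p_t,\dots,p_n)-\ell(p_{t+1},\dots,p_n).$$
Summing over $t$, the right-hand side telescopes to $\ell(p)$.

For $M\ge n$, the sum of $M$ consecutive shifts of $p$ equals $H(u)$ at $M-n+1$ consecutive positions. Subadditivity, monotonicity and (A.12) give
$$M\ell(p)\ge H(u)\,\ell_{M-n+1}\ge\theta H(u)(M-n+1).$$
Letting $M\to\infty$ shows that $\ell(p)\ge\theta H(u)$. Together with (A.9) and (2.7), this proves (2.8).

Under the additional assumptions, $\Delta_n(\hat u,d)\ge\theta-o(k^{-1/2})$ with probability tending to one. The coverage bound now follows from Theorem 2.1(a). □

PROOF. (**Proof of Proposition 2.2**) Let $(Z_s,Q_s)$, $s\in\mathbb Z$, be i.i.d., with $Z_s$ uniform on $(0,1)$. Given $Z_s=z$, put $m(z)=2+\lfloor\sqrt{\log(1/z)}\rfloor$ and let
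$$Q_s=\begin{cases}1&\text{with probability }1/m(z),\\ m(z)+2&\text{with probability }1/m(z)^2,\\ 2&\text{otherwise.}\end{cases}$$
Then $\mathbb E[Q\mid Z=z]=2$ and $\mathbb E[Q^2\mid Z=z]=5+1/m(z)$. Also $\mathbb P(Q>j)\le e^{-(j-4)^2}$ for $j\ge4$. Define
$$X_t=-\min\{Z_s:s\le t<s+Q_s\}.$$
This sequence is stationary with a continuous marginal. Call the interval $[s,s+Q_s)$ *active* at level $z$ if $Z_s<z$. Then $X_t>-z$ exactly when an active interval covers $t$. Take $l_n=\lceil n^{2/3}\rceil$ and $r_n=\lceil n^{3/4}\rceil$.

*Conditions A2–A4 of CLSW.* The expected number of active intervals that meet $\{1,\dots,j\}$ is $(j+1)z$. The probability that two of them meet a given set of at most three dates is $O(z^2)$, uniformly in the dates. This gives A4 with $\rho=1$ and $\Delta(2)=1/2$, and shows that the exceedance probability $kx/n$ corresponds to $z\sim kx/(2n)$. Each event in A2 requires two distinct active intervals, so A2 follows from $r_nk/n\to0$.

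The expected number of active intervals that cover both $1$ and $t+1$ is $\mathbb E[(Q-t)_+\mathbb 1\{Z<z\}]$. Its sum over $t\ge1$ is asymptotic to $3z/2$. The expected number that cover $1$ and end at $t+1$ is $\mathbb P(Q>t,Z<z)$, and its sum over $t\ge1$ is $z$. The terms with $t>r_n$ are negligible by the tail bound on $Q$. Hence A3 holds with $\Lambda_1(x,y)=\frac34\min(x,y)$ and $\lambda_1=1/2$, which gives $\sigma^2=1/8$.

*Mixing.* Let $E_n$ be the event that an interval longer than $l_n$ meets $[1,n]$. For large $n$,
$$\mathbb P(E_n)\le\mathbb E[(Q+n)\mathbb 1\{Q>l_n\}]\le\exp(-n^{4/3}/2).$$
Once all intervals longer than $l_n$ are deleted, the exceedance indicators up to time $s$ are independent of those from time $s+l_n$ onwards. Thus $\alpha_n(l_n)\le3\mathbb P(E_n)$, jointly at all levels.

At the level with exceedance probability $k/n$, every pattern of $n$ indicators has probability at least $n^{-2n}/2$ for large $n$. To produce a pattern, require $Z_t<z$ and $Q_t=1$ at its ones, $Z_t\ge z$ at its zeros, and no active interval entering from the past. Consequently, for $t\ge l_n$, the coefficient of CLSW satisfies
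$$\phi_n(t)\le6n^{2n}\exp(-n^{4/3}/2)=o(1/n).$$
This gives A1 and their summability condition. The same estimates give $D(u_n)$ and $D^{(2)}(u_n)$, so $\theta=1/2$.

*Failure of the normal limit.* An isolated exceedance of $\hat u$ at a date $1<t<n$ requires $Q_t=1$ and $Z_t<-\hat u$. Since $X_t\ge-Z_t$, we have $-\hat u\le2k/n$ with probability tending to one. The number of $t\le n$ with $Q_t=1$ and $Z_t<2k/n$ is binomial, with mean at most $2k/m(2k/n)\sim2\sqrt k$. It is therefore at most $3\sqrt k$ with probability tending to one.

Every cluster that is not an isolated exceedance contains at least two exceedances. So $2N(\hat u,2)\le k+3\sqrt k+2$ with probability tending to one, which proves the displayed claim.

Finally, this sequence satisfies M1, the first part of M2, and Assumption 2.2. As $r_n\phi_n(l_n)\to0$, the calculation in the proof of Corollary 2.1 gives $\sigma_n^2\to1/8$. The conclusion of Theorem 2.1 thus fails without the second part of M2. □
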